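\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\bE{\mathbb E}\def\bP{\mathbb P}\def\bQ{\mathbb Q}\def\bR{\mathbb R}
\def\cE{\mathcal E}\def\oE{\overline{\mathcal E}}\def\rE{\mathbf E}
\def\eps{\varepsilon}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\diam}{diam}

\title{Risk-sensitive Markov decision problems under model uncertainty:\\ the simulation cost of confidence regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\footnotesize
\noindent\begin{tabular}{l p{370pt}}
\hline\\[-.4em]
\textsc{Abstract:} & We ask how many reward evaluations are needed to compute the adaptive robust risk-sensitive value of a given strategy over $T$ periods. The noise belongs to a regular parametric family, the total discounted reward lies in $[0,1]$, and no bounds are imposed on its derivatives. If the confidence regions cover the true parameter at all times simultaneously with a fixed positive probability, then every randomized algorithm needs $\exp(c\ln^2T)$ evaluations at a sufficiently small fixed accuracy, however the regions are constructed. For regions with diameter of order $t^{-a}$, a cost polynomial in $T$ and $1/\eps$ is possible at accuracy $\eps$ if and only if $a>1/2$. In that case the optimal cost, uniformly in $T$, is $\eps^{-\max\{2,\,2/(2a-1)\}+o(1)}$. For $a=1/2$, the rate of the usual confidence ellipsoids, it is $\exp(\Theta(\ln^2T))$ at accuracy $1/T$.\\[.6em]
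\textsc{Keywords:} & adaptive robust control, risk-sensitive criterion, confidence sequences, query complexity, multilevel Monte Carlo.\\[.4em]
\textsc{MSC2020:} & 93E35, 90C40, 65C05, 68Q17, 62F25\\[.6em]
\hline
\end{tabular}}

\section{Introduction}

This paper determines how efficiently the adaptive robust Bellman recursion of Bielecki, Chen and Cialenco \cite{BCC21} can be evaluated by simulation. In that recursion an adversary selects the law of the next noise variable from a confidence region, and the region is updated as observations arrive. The authors of \cite{BCC21} establish dynamic programming for bounded continuous rewards, and solve an example by Monte Carlo with Gaussian process surrogates. If each region is a single point, the value of a strategy is an ordinary expectation, and $O(\eps^{-2})$ simulations give accuracy $\eps$ for every horizon and every bounded reward. Since confidence regions shrink to a point, one might hope for a polynomial guarantee of the same generality in the adaptive robust problem. We prove that there is none.

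Adaptive robust control originates in \cite{BCCCJ19}, with the recursive regions of \cite{BCC17}, and the surrogate method comes from \cite{CL21}. Lower bounds for dynamic programming without model uncertainty go back to \cite{CT89,KMN02}; see \cite{Cost26,Noise26} for recent ones. On the positive side, multilevel methods have polynomial cost for a fixed discount factor and a fixed finite action set \cite{BJKK23}, and for heat equations with gradient-dependent nonlinearities and suitably Lipschitz data \cite{HJK19}. For $T$ nested expectations with nonsmooth integrands, the bound in \cite{SHK26} is exponential in $T$. The negative results \cite{HKN21,HN25} concern particular schemes. We know of no earlier result relating the cost of the adaptive robust recursion to the coverage or the size of the regions.

We work with a regular parametric family and a total discounted reward in $[0,1]$, and we count evaluations of the reward. There are two main results.
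\begin{itemize}
\item Theorem~\ref{th:valid} assumes only that the regions cover the true parameter at all times simultaneously, with probability at least $1-\alpha>0$. It shows that $\exp(c\ln^2T)$ evaluations are then necessary at a fixed accuracy, even when there is no decision to make. No redesign of the estimator or of the regions avoids this while keeping such coverage.
\item Theorem~\ref{th:rates} treats regions with diameter of order $t^{-a}$. It locates the boundary of polynomial cost at $a=1/2$, with the boundary itself on the hard side. It gives the exact accuracy exponent for $a>1/2$, the order $\ln^2T$ of the logarithm of the cost for $a=1/2$ at polynomial accuracy, and cost $\exp(T^{1-2a+o(1)})$ for $a<1/2$.
\end{itemize}
The hard models have a scalar state and smooth data, as permitted in \cite{BCC21}, but their derivatives are not uniformly bounded. The lower bounds therefore do not preclude good performance of surrogates on a particular model. They show that a polynomial guarantee needs further assumptions.

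Several tools are borrowed. Lemma~\ref{lem:comp} is a form of the composition principle for linearized query complexity \cite{BBGM22}, proved with the coupling of \cite{MPR07}. The first step in the proof of Theorem~\ref{th:valid} is in the spirit of Farrell's iterated logarithm lower bound \cite{Far64}. The algorithm adapts multilevel Monte Carlo \cite{Hei01,Gil08} and multilevel Picard iteration \cite{HJK19}.

Section~\ref{sec:problem} formulates the problem. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:upper} the algorithm and the resulting rates. Section~\ref{sec:ex} applies them to Gaussian noise with unknown covariance and compares the adaptive, adaptive robust and strong robust methods.

One gap remains at the parametric rate. At \emph{fixed} accuracy, for confidence sequences and for $a=1/2$, our upper and lower bounds on the logarithm of the cost differ by a factor $\ln\ln T$.

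\section{The adaptive robust risk-sensitive evaluation problem}\label{sec:problem}

Let $\Theta\subset\bR^d$ be compact and convex, with more than one point. Under $\bP_\theta$ the variables $Z_1,Z_2,\ldots$ are independent, with density $f_\theta$ on $\bR^m$. We assume throughout that the family is regular in the following sense.
\begin{enumerate}
\item[(A1)] For some $\varrho\in(0,1]$, the probability densities $f_\theta$ are defined and positive for $\theta$ in an open set containing the closed $\varrho$-neighbourhood of $\Theta$. They are $C^{k_0}$ in $\theta$, where $k_0\ge2$ and $k_0>d/2$. The integrals $\int|\partial^{\mathbf j}_\theta f_\theta|^2/f_c$ are bounded uniformly over $|\mathbf j|\le k_0$, $c\in\Theta$ and $|\theta-c|\le\varrho$.
\item[(A2)] For some $c_0>0$, $\TV(f_\theta,f_{\theta'}):=\frac12\|f_\theta-f_{\theta'}\|_1\ge c_0|\theta-\theta'|$ on $\Theta$.
\end{enumerate}

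For a history $h=(z_1,\ldots,z_t)$, let $\tau_t(h)\subset\Theta$ be a nonempty compact set depending measurably on $h$. This includes the regions $\tau(t,C_t)$ of \cite{BCC21}, where $C_t$ is a recursive estimator. For a Borel \emph{payoff} $F:(\bR^m)^T\to[0,1]$ put
\begin{equation}\label{eq:V}
V_T=F,\qquad V_t(h)=\min_{\theta\in\tau_t(h)}\int V_{t+1}(h,z)f_\theta(z)\,dz,\qquad \cE(F)=V_0 .
\end{equation}
The map $\theta\mapsto f_\theta$ is continuous in $L^1$. By the measurable maximum theorem \cite[Theorem 18.19]{AB06}, the $V_t$ are Borel and Borel minimizers exist. Thus $\cE(F)$ is the least expectation of $F$ over the laws generated by Borel selections from the regions. The greatest such expectation is $\oE(F)=1-\cE(1-F)$.

In \cite{BCC21} the state follows $X_{t+1}=S(X_t,\varphi_t,Z_{t+1})$. Once a strategy $\varphi$ is fixed, the total reward
\[
\mathcal R=\sum_{t<T}\beta^tr_t(X_t,\varphi_t)+\beta^Tr_T(X_T)
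\]
is a function of the noise path. We assume that $0\le\mathcal R\le1$. For a risk factor $\gamma\neq0$ set $F=(e^{\gamma\mathcal R}-1)/(e^\gamma-1)$. The worst-case risk-sensitive criterion is then
\begin{equation}\label{eq:crit}
\inf_{\bQ}\frac1\gamma\ln\bE_\bQ e^{\gamma\mathcal R}=\frac1\gamma\ln\big(1+(e^\gamma-1)\cE(F)\big).
\end{equation}
For $\gamma>0$, the argument of the last logarithm is the value $U_0(\varphi,y_0)$ of \cite[Lemma 3.4]{BCC21}. The derivative of \eqref{eq:crit} with respect to $\cE(F)$ lies between $e^{-|\gamma|}$ and $e^{|\gamma|}$. For fixed $\gamma$, computing the criterion and computing $\cE(F)$ are therefore equivalent up to a constant factor in the accuracy.

An \emph{algorithm} knows the family and the regions. It may randomize, and it evaluates $F$ at adaptively chosen noise paths. All other computation is free. Let $N(T,\eps)$ be the least $N$ for which some algorithm with at most $N$ evaluations approximates $\cE(F)$ within $\eps$, with probability at least $3/4$, for every payoff $F$.

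\begin{remark}
Our lower bounds use models with a single action, so they also apply to the optimal value $W_0$ of \cite{BCC21}. Our upper bounds concern a given strategy. Some such restriction is necessary: with two actions, a reward can be hidden behind one of $2^T$ action sequences even in the absence of noise.
\end{remark}

\section{Lower bounds}\label{sec:lower}

We divide time into blocks. Each block carries a hidden random walk, and a hidden bit, its \emph{type}, determines how well the adversary can steer that walk. The endpoint of the walk generates the type of the next block. The adversary can pass information along this chain, whereas an algorithm must determine many types of one block to learn a single type of the preceding block.

\subsection{Hard pairs of distributions}

Let $\mu_0,\mu_1$ be laws on $\{0,1\}^E$, with $E$ finite. A decision tree queries distinct coordinates adaptively, and its \emph{transcript} lists the queries and answers. Call the pair \emph{$\Lambda$-hard} if, for every decision tree and both $b\in\{0,1\}$,
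\begin{equation}\label{eq:hard}
\TV(\text{transcript under }\mu_0,\ \text{transcript under }\mu_1)\le\Lambda^{-1}\,\bE_{\mu_b}[\text{number of queries}].
\end{equation}
By averaging, this also holds for randomized trees, with the random seed included in the transcript.

\begin{lemma}\label{lem:comp}
Let $(\mu_0,\mu_1)$ be $\Lambda$-hard on $\{0,1\}^E$, and for each $e\in E$ let $(\mu_0^e,\mu_1^e)$ be a $\Lambda'$-hard pair. Draw $x\sim\mu_b$ and then, independently for each $e$, an array $y^e\sim\mu^e_{x_e}$. The two resulting laws of $(y^e)_{e\in E}$ form a $\Lambda\Lambda'$-hard pair.
\end{lemma}

\begin{proof}
For a partial assignment $u$ of $y^e$, let $\mu_b^e(u)$ be its probability and let $c^e(u)=\min_b\mu_b^e(u)$. We simulate a given tree while reading few bits of $x$. Suppose it queries a new coordinate of $y^e$, so that the current assignment $u$ is extended to $u0$ or $u1$. If $x_e$ is unread, answer $j$ with probability $c^e(uj)/c^e(u)$, and with the remaining probability read $x_e$. If $x_e$ has been read, now or earlier, answer $j$ with probability proportional to $\mu^e_{x_e}(uj)-c^e(uj)$.

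By induction, the simulation of $y^e$ reaches $u$ with weight $c^e(u)$ without having read $x_e$, and with weight $\mu^e_{x_e}(u)-c^e(u)$ having read it. Hence, given $x$, the simulated transcript has the correct law. The probability that $x_e$ is read equals
\[
\sum_{\text{transcripts}}\big(\mu^e_{x_e}(u^e)-c^e(u^e)\big)\prod_{e'\ne e}\mu^{e'}_{x_{e'}}(u^{e'}).
\]
This is the total variation distance between the transcript laws given $x$ and given $x$ with its $e$-th bit flipped. Conditioning on the other arrays and using \eqref{eq:hard}, we bound it by $\bE[\text{number of queries to }y^e\mid x]/\Lambda'$. Sum over $e$ and apply \eqref{eq:hard} to the simulation, which is a randomized tree for $x$.
\end{proof}

Next we describe one block. Fix an even $K\ge2$. Let $E$ be a finite set of words $e=(w_0,i_0,\ldots,w_{l-1},i_{l-1},w_l)$ with $l\le D$, where the $w_j$ are arbitrary letters and the \emph{directions} $i_j$ belong to $\{1,\ldots,K\}$. The prefixes $v_j=(w_0,i_0,\ldots,w_j)$, $j<l$, are the \emph{nodes} of $e$. Let $\{s_0,s_1\}=\{-1,1\}$. Under $\mu_b$, each node $v$ receives an independent vector $\xi_v\in\{-1,1\}^K$, uniform subject to
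\begin{equation}\label{eq:parity}
\xi_{v,1}\cdots\xi_{v,K}=s_b .
\end{equation}
Given these vectors, the bits $x_e$ are independent, with $\bP(x_e=1)=\sin^2\phi_e$. Here $\phi_e\in[0,\pi/2]$ is a function of the signs $\xi_{v_j,i_j}$, $j<l$.

\begin{lemma}\label{lem:block}
Suppose that flipping one sign changes each $\phi_e$ by at most $(2n)^{-1/2}$. Then $(\mu_0,\mu_1)$ is $\Lambda$-hard with $\Lambda=\frac13(n^K/D)^{1/(K+4)}$.
\end{lemma}

\begin{proof}
First consider a tree with at most $N$ queries. For $s\in[-1,1]$, let $P_s$ be the law under which the $\xi_v$ have density $1+s\prod_i\xi_{v,i}$ relative to the uniform law. Let $P_s^v$ be the same law with the single vector $\xi_v$ made uniform. For any set $\mathcal B$ of transcripts,
\begin{equation}\label{eq:der}
\frac d{ds}P_s(\mathcal B)=\sum_vE_s^v\Big[1_{\mathcal B}\prod_i\xi_{v,i}\Big].
\end{equation}
Fix $v$ and work under $P_s^v$. Given the other vectors and the first $j$ answers, the coordinates of $\xi_v$ are independent, because each answer involves at most one of them. Let $M_i(j)$ be their conditional means, kept constant after the tree stops. These are martingales, and each query changes at most one of them.

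Suppose the relevant sign has current probability $p$ of being $+1$, and let $q_\pm$ be the two laws of the answer. The conditional variance of the increment is
\[
4p^2(1-p)^2\sum_{y=0,1}\frac{(q_+(y)-q_-(y))^2}{pq_+(y)+(1-p)q_-(y)}
\le2\sum_{y=0,1}\Big(\sqrt{q_+(y)}-\sqrt{q_-(y)}\Big)^2\le\frac1n .
\]
The first inequality bounds the denominator below by $p(1-p)(q_++q_-)$. The second holds because $\phi\mapsto(\cos\phi,\sin\phi)$ is $1$-Lipschitz. Consequently $\prod_i\big(M_i(j)^2+(N-j)/n\big)$ is a supermartingale.

Call $v$ \emph{visited} if a queried word passes through it, and \emph{full} if queried words leave it in all $K$ directions. Starting the supermartingale just before the first visit gives
\[
E_s^v\prod_iM_i(N)^2\le P_s^v(v\text{ visited})\,(N/n)^K .
\]
The product vanishes unless $v$ is full. By the Cauchy--Schwarz inequality, the $v$-th term in \eqref{eq:der} has absolute value at most
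\[
\big(P_s^v(v\text{ full})\,P_s^v(v\text{ visited})\big)^{1/2}(N/n)^{K/2}.
\]
Both events are decided by answers that involve at most $K-1$ coordinates of $\xi_v$. Any $K-1$ coordinates are uniform under $P_s$ as well, so we may replace $P_s^v$ by $P_s$ here. At most $ND$ nodes are visited. At most $N$ are full, since full nodes are branching points of the prefix tree of the queried words. Summing over $v$, again by Cauchy--Schwarz, and integrating in $s$, we obtain
\begin{equation}\label{eq:tv}
\TV\le2N\sqrt D\,(N/n)^{K/2}.
\end{equation}

Now take any tree that makes at least one query, and truncate it after $\lfloor N_*\rfloor$ queries, where $N_*=(n^K/D)^{1/(K+4)}$. By \eqref{eq:tv} and Markov's inequality, the original tree satisfies, for either $b$,
\[
\TV\le\mu_b(\text{more than }N_*\text{ queries})+\frac2{N_*}\le\frac3{N_*}\,\bE_{\mu_b}[\text{number of queries}].\qedhere
\]
\end{proof}

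\subsection{From arrays to control problems}

A \emph{grid} is a partition of a large box in $\bR^m$ into congruent cubes. The complement of the box counts as one more cell. Let $\bar f_\theta$ be obtained by averaging $f_\theta$ over each cube, setting it to zero outside the box, and normalizing.

\begin{lemma}\label{lem:grid}
Let $\zeta>0$, and let finitely many finite-valued Borel functions of histories of length at most $T$ be given. There is a grid with the following properties.
\begin{enumerate}
\item[(a)] $\|f_\theta-\bar f_\theta\|_1\le\zeta$ for all $\theta\in\Theta$. Hence using $\bar f_\theta$ in \eqref{eq:V} changes $\cE(F)$ and $\oE(F)$ by at most $T\zeta$.
\item[(b)] The given functions agree with functions of the cells of their arguments outside one set of paths. This set has probability at most $\zeta$ under every history-dependent choice of parameters in $\Theta$.
\end{enumerate}
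\end{lemma}

\begin{proof}
Use increasingly fine dyadic grids on increasing boxes. Since $\{f_\theta\}$ is compact in $L^1$, (a) holds eventually. Taking the maximum over a finite net, we also find an integrable $g\ge0$ with $\int(f_\theta-g)^+\le\zeta/(2T)$ for all $\theta$. Each law $\bQ$ in (b) then satisfies
\begin{equation}\label{eq:dom}
\bQ(\mathcal B)\le\int_{\mathcal B}g^{\otimes T}+\zeta/2 .
\end{equation}
In a finite measure, every Borel set is approximated by unions of products of cells. This proves (b).
\end{proof}

Given a Borel map $\ell:(\bR^m)^T\to E\cup\{\partial\}$ and $x\in\{0,1\}^E$, write $F_x(z)=x_{\ell(z)}$, with $x_\partial=0$.

\begin{lemma}\label{lem:reduce}
Let $(\mu_0,\mu_1)$ be $\Lambda$-hard. Suppose that, for some $v\in\bR$ and $g>0$,
\[
\mu_1\big(\oE(F_x)>v+\eps\big)-\mu_0\big(\oE(F_x)\ge v-\eps\big)\ge g .
\]
Then $N(T,\eps)\ge c(g)\Lambda$, where $c(g)>0$ depends only on $g$. The bound already holds for models with one action, a scalar state, known $C^\infty$ dynamics, no running reward and a $C^\infty$ terminal reward $r_T:\bR\to[0,\beta^{-T}]$, even if $r_T$ may be evaluated at arbitrary states.
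\end{lemma}

\begin{proof}
Run an algorithm on $1-F_x$, and take the median of enough independent runs to reduce the failure probability to $g/4$. The event that the resulting estimate of $\oE(F_x)$ exceeds $v$ has probabilities differing by at least $g/2$ under $\mu_0$ and $\mu_1$. Each evaluation reads at most one coordinate of $x$, so \eqref{eq:hard} gives the bound.

For the last assertion, apply Lemma~\ref{lem:grid}(b) to $\ell$, and number the cells $0,\ldots,Q-1$. Choose a smooth $\chi:\bR^m\to\bR$ that equals the cell number outside a thin neighbourhood of the cell boundaries. Let
\[
X_0=0,\qquad X_{t+1}=\big(X_t+\chi(Z_{t+1})\big)/Q .
\]
Away from that neighbourhood, different cell sequences lead to different values of $X_T$. Place smooth bumps with disjoint supports at these values, and give each bump the height $x_e$, where $e$ is the label of its cell sequence. Their sum $G_x$ has values in $[0,1]$, and each value depends on at most one coordinate of $x$. By \eqref{eq:dom}, $\oE(G_x(X_T))$ can be made arbitrarily close to $\oE(F_x)$ for all $x$. There are finitely many $x$, so the hypothesis is preserved. Finally, take $r_T=\beta^{-T}\gamma^{-1}\ln\big(1+(e^\gamma-1)(1-G_x)\big)$.
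\end{proof}

\paragraph{The construction.} Both lower bounds use the following scheme. Fix an even $K$, a grid, an integer $H$, a time $t_0\ge1$ and weights $\delta_t>0$. To a noise path we attach the word
\[
(o_{t_0},w_{t_0}),\ i_{t_0},\ (o_{t_0+1},w_{t_0+1}),\ \ldots,\ i_{T-1},\ (o_T,w_T).
\]
Cut each cube into $H$ equal slabs along the first coordinate, and let $w_t$ be the index of the slab containing $Z_t$, with $w_t=1$ outside the box. Under every $\bar f_\theta$, this index is uniform and independent of the cube. The \emph{switch} $o_t\in\{0,1\}$ is a Borel function of $Z_1,\ldots,Z_t$, and the direction $i_t$ is a Borel function of $Z_1,\ldots,Z_{t+1}$. Both will be specified later. The times from $t_0$ on are divided into adjacent blocks $I_1,I_2,\ldots$, and whether a block ends at $t$ is determined by $o_{t_0},\ldots,o_t$.

Block $j$ has a centre $y_j$ and a scale $\sigma_j>0$. Put
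\begin{equation}\label{eq:Phi}
\Phi_j(y)=\sin^2\Big(\Big[\frac\pi4+\frac{y-y_j}{8\sigma_j}\Big]\Big),
\end{equation}
where $[\,\cdot\,]$ denotes truncation to $[0,\pi/2]$. This function is nondecreasing. It is $0$ for $y\le y_j-2\pi\sigma_j$ and $1$ for $y\ge y_j+2\pi\sigma_j$.

A node at time $t$ is any formal word ending in $(o_t,w_t)$. We mark the nodes at random, as follows. The first block has type $b$. Each node in a block receives an independent vector, drawn as in \eqref{eq:parity} according to the type of that block. If block $j$ ends at time $t$, then each following node at time $t+1$ receives an independent bit, equal to $1$ with probability
\[
\Phi_j\Big(\sum_{u\in I_j}o_u\delta_u\xi_{v_u,i_u}\Big),
\]
where $v_u$ is its ancestor at time $u$. On all words extending that node, this bit is the type of block $j+1$.

The bits produced by block $k$ form an array $x$, whose law we call $\mu_b$. Let $F_x(z)$ be the bit of $x$ met by the word of $z$, or zero if fewer than $k$ blocks are completed. Suppose that always $|I_j|\le D_j$, and that $\delta_t^2\le\sigma_j^2/n_j$ on $I_j$. Flipping a sign changes the angle in \eqref{eq:Phi} by at most $1/(4\sqrt{n_j})$. By Lemmas~\ref{lem:comp} and~\ref{lem:block}, the pair $(\mu_0,\mu_1)$ is $\Lambda$-hard with
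\begin{equation}\label{eq:Lambda}
\Lambda=\prod_{j=1}^k\tfrac13\big(n_j^K/D_j\big)^{1/(K+4)} .
\end{equation}

This bound does not depend on $H$. Consider $H$ nodes that differ only in their last slab index. Given the marks of their ancestors, their marks are i.i.d., with at most $2^{K+1}$ possible values. Call a marking \emph{balanced} if, in every such family, the empirical law of the marks is within $\zeta$ in total variation of the law from which they were drawn. The number of families is polynomial in $H$. By Hoeffding's inequality, the marking is balanced with probability tending to one as $H\to\infty$.

\subsection{Regions of a given size}

Define $\Gamma(u)=\frac3{64}\min\{u,2\}$ for $0\le u<28$, and $\Gamma(u)=1-2e^{-u^2/32}$ for $u\ge28$.

\begin{proposition}\label{prop:lower}
For each even $K$ there is $\kappa_K>0$, with $\kappa_2=1$, for which the following holds. Let $I_1,\ldots,I_k$ be adjacent intervals in $\{1,\ldots,T-1\}$. Suppose that, for $t$ in these intervals and every $h$, the region $\tau_t(h)$ contains two parameters whose laws are at total variation distance at least $3\delta_t>0$. Put
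\[
\sigma_j^2=\sum_{t\in I_j}\delta_t^2,\qquad n_j=\sigma_j^2\big/\max_{t\in I_j}\delta_t^2,\qquad D_j=|I_j|,
\]
and assume that $n_j\ge4$. If $2\eps<\prod_j\Gamma(\kappa_K\sigma_j)$, then $N(T,\eps)\ge c\Lambda$, with $\Lambda$ as in \eqref{eq:Lambda} and $c>0$ an absolute constant.
\end{proposition}

\begin{proof}
Let $\lambda_b=K^{-1}\bE|\sum_i(-1)^i\xi_i|$ under \eqref{eq:parity}. Then
\[
|\lambda_1-\lambda_0|=\frac{2^{1-K}}K\Big|\sum_{j=0}^K(-1)^j\binom Kj|K-2j|\Big|=\frac{2^{3-K}}K\binom{K-2}{K/2-1}=:\kappa_K,
\]
because the centred second difference of $j\mapsto|K-2j|$ is $4$ at $K/2$ and zero elsewhere. Choose the parities so that $\lambda_1>\lambda_0$. In the construction take $o_t\equiv1$ and $y_j=\bar\lambda\sigma_j^2$, where $\bar\lambda=(\lambda_0+\lambda_1)/2$.

\emph{Directions.} Take a grid as in Lemma~\ref{lem:grid}(a), with $\zeta\le\min_t\delta_t$, and work with the densities $\bar f_\theta$. Given $(t,h)$, there is a union $B$ of cubes whose largest and smallest probabilities $p^+,p^-$ over $\tau_t(h)$ differ by at least $2\delta_t$. Take the first such union in a fixed list, so that the choice is Borel in $h$. The function
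\[
g(z)=\frac{2\delta_t}{p^+-p^-}\Big(1_B(z)-\frac{p^++p^-}2\Big)
\]
has values in $[-1,1]$. As $\theta$ ranges over $\tau_t(h)$, its mean $u$ stays in $[-\delta_t,\delta_t]$ and attains both endpoints. The relative position of the first coordinate of $Z_{t+1}$ within its slab is uniform, and independent of the cube and the slab index. Use it to select $i_t=i$ with probability $(1+(-1)^ig(Z_{t+1}))/K$. Then $(i_t,w_{t+1})$ takes each value $(i,w)$ with probability $(1+(-1)^iu)/(KH)$.

\emph{Values.} We first compute the maximizing recursion with each average over a slab index replaced by the expectation over the corresponding mark. Consider a block of type $b$ with current sum $y$. Let $v(\cdot)$ be the averaged continuation value as a function of the next sum. At a node with vector $\xi$ the value is
\[
\frac1K\sum_iv(y+\delta_t\xi_i)+\delta_t\Big|\frac1K\sum_i(-1)^iv(y+\delta_t\xi_i)\Big| .
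\]
If $v$ is nondecreasing, the expectation of this expression over $\xi$ is
\[
\frac{1+\lambda_b\delta_t}2\,v(y+\delta_t)+\frac{1-\lambda_b\delta_t}2\,v(y-\delta_t),
\]
which is again nondecreasing. Let $p_j(\lambda)=\bE\,\Phi_j(Y)$, where $Y=\sum_{t\in I_j}\delta_t\xi_t$ and the signs $\xi_t$ are independent with means $\lambda\delta_t$. The function $p_j$ is nondecreasing. By backward induction, the averaged values $v_j^b$ at the start of block $j$ satisfy
\[
v_{k+1}^b=b,\qquad v_j^b=v_{j+1}^0+(v_{j+1}^1-v_{j+1}^0)\,p_j(\lambda_b).
\]
Hence $v_1^1-v_1^0=\prod_j(p_j(\lambda_1)-p_j(\lambda_0))$. For a balanced marking, each replacement of an average costs at most $\zeta$. Together with Lemma~\ref{lem:grid}(a), this gives $|\oE(F_x)-v_1^b|\le2T\zeta$.

\emph{The gap.} We have $\Phi_j'\ge1/(16\sigma_j)$ within distance $4\sigma_j$ of $y_j$, and $2\delta_t\le\sigma_j$. Differentiating the product law of the signs gives
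\[
p_j'(\lambda)\ge\frac{\sigma_j}{16}\,\bP(|Y-y_j|\le3\sigma_j).
\]
If $|\lambda-\bar\lambda|\le1/\sigma_j$, this probability is at least $3/4$ by Chebyshev's inequality. Thus $p_j(\lambda_1)-p_j(\lambda_0)\ge\frac3{64}\min\{\kappa_K\sigma_j,2\}$. If $u=\kappa_K\sigma_j\ge28$, then $u/2-2\pi\ge u/4$, and Hoeffding's inequality bounds both $p_j(\lambda_0)$ and $1-p_j(\lambda_1)$ by $e^{-u^2/32}$.

It follows that $v_1^1-v_1^0>2\eps$. Take $\zeta$ small and then $H$ large, and apply Lemma~\ref{lem:reduce} with $v=(v_1^0+v_1^1)/2$ and $g=1/2$.
\end{proof}

\subsection{Arbitrary confidence sequences}

We come to the first main result. Its hypothesis is that the regions form a confidence sequence in the sense of \cite{DR67}. Nothing is assumed about their shape or size, and they may collapse to points on atypical histories. The adversary must therefore steer the hidden walks while keeping the observations close in law to an i.i.d.\ sample.

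\begin{theorem}\label{th:valid}
Assume (A1)--(A2). Suppose that, for some $\alpha<1$,
\begin{equation}\label{eq:cover}
\bP_\theta\big(\theta\in\tau_t(Z_1,\ldots,Z_t)\text{ for all }t\ge0\big)\ge1-\alpha,\qquad\theta\in\Theta .
\end{equation}
Then, for every $0<\eps<(1-\alpha)/2$ and all sufficiently large $T$,
\[
N(T,\eps)\ge\exp(c\ln^2T),
\]
where $c>0$ depends only on the parametric family.
\end{theorem}

\begin{proof}
Choose an affinely parametrized segment $\theta(s)$, $|s|\le1$, in $\Theta$, of length at most $\varrho$. Write $f_s$ and $\bP_s$ accordingly. By (A1), $s\mapsto f_s$ has a Lipschitz derivative $\dot f_s$ in $L^1$, and by (A2), $\dot f_0\neq0$. Let $B=\{\dot f_0>0\}$ and $q(s)=\int_Bf_s$. After shortening and reparametrizing the segment, we have $q'\ge\kappa$ for some $\kappa\in(0,1]$. Taylor's formula and (A1) give $C_1\ge1$ with
\begin{equation}\label{eq:chi}
\int\frac{(f_{s'}-f_s)^2}{f_s}\le C_1(s'-s)^2,\qquad
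\int\frac{\big(\frac12(f_{s+\delta}+f_{s-\delta})-f_s\big)^2}{f_s}\le C_1\delta^4 .
\end{equation}
Set
\[
L=\ln\ln T,\qquad t_0=\lceil T^{3/4}\rceil,\qquad\delta_t^2=\frac L{2C_1t}\quad(t_0\le t<T).
\]
Then $\sum_t\delta_t^2\sim L\ln T/(8C_1)$ and $\sum_t\delta_t^4\to0$.

\emph{Step 1: the regions contain neighbours of the true parameter.} Let $M(s)$ be the first time at which $\theta(s)\notin\tau_t$. It is a stopping time, jointly measurable in $s$ and the path. Let $\langle\cdot\rangle$ denote the average over $s$, uniform on $[-\frac12,\frac12]$, and over $t\in[t_0,T)$, with weights proportional to $1/t$. We claim that, for $s'=s\pm\delta_t$ with either sign,
\begin{equation}\label{eq:claim}
\big\langle\bP_s\big(M(s)=\infty,\ M(s')\le t\big)\big\rangle\longrightarrow0\qquad(T\to\infty).
\end{equation}
Fix an integer $u$ and distinguish three cases.

Suppose first that $M(s')\le u$. The function $G(s,z)=1_{\{|s|\le1/2,\,M(s)>u\}}f_s^{\otimes u}(z)$ is integrable, and its product with $1_{\{M(s)\le u\}}$ vanishes. By continuity of translations in $L^1$,
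\[
\iint G(s,z)\,1_{\{M(s+\delta)\le u\}}\,ds\,dz\to0\qquad(\delta\to0).
\]
So this case contributes $o(1)$.

Suppose next that $u<M(s')\le t/L$. By \eqref{eq:chi}, the likelihood ratio $d\bP_s/d\bP_{s'}$ of at most $t/L$ observations has second moment at most $e^{1/2}<2$. By the Cauchy--Schwarz and Jensen inequalities, the contribution is at most
\[
\Big(2\int_{-1}^1\bP_s\big(u<M(s)<\infty\big)\,ds\Big)^{1/2}.
\]
This does not depend on $T$, and it tends to zero as $u\to\infty$.

Suppose finally that $t/L<M(s')\le t$. For $t$ observations the second moment is at most $\sqrt{\ln T}$. For every $M$ we have $\sum_{M\le t<LM}1/t\le1+\ln L$. Changing variables from $s$ to $s'$ before summing over $t$, we see that the contribution is at most
\[
C\Big(\sqrt{\ln T}\ \frac{1+\ln L}{\ln T}\Big)^{1/2}=o(1).
\]
This proves \eqref{eq:claim}.

Choose $s_*=s_*(T)\in[-\frac12,\frac12]$ at which the time averages in \eqref{eq:claim} are $o(1)$ for both signs. Put $o_t=1$ if both points $\theta(s_*\pm\delta_t)$ belong to $\tau_t$. Put $o_t=0$ otherwise, and $o_T=0$. By \eqref{eq:cover} and Markov's inequality, the event
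\[
\mathcal G=\Big\{M(s_*)\ge T,\quad\sum_to_t\delta_t^2\ge\frac12\sum_t\delta_t^2\Big\}
\]
satisfies $\bP_{s_*}(\mathcal G)\ge1-\alpha-o(1)$.

\emph{Step 2: the payoff.} Use the construction with these switches and $K=2$. The two signs at a node are equal in type $0$ and opposite in type $1$. Let $i_t=1$ if $Z_{t+1}\in B$, and $i_t=2$ otherwise. Put
\[
A=32/\kappa^2,\qquad\sigma_j^2=\sigma^2=AL,\qquad y_j=\kappa\sigma^2,\qquad k=\Big\lfloor\frac{\ln T}{40C_1A}\Big\rfloor .
\]
A block ends as soon as its sum of $o_t\delta_t^2$ reaches $\sigma^2$. This sum is then at most $2\sigma^2$. Hence, for large $T$, at least $k$ blocks are completed on $\mathcal G$. We may take $n_j=T^{3/4}$ and $D_j=T$ in \eqref{eq:Lambda}, which gives
\begin{equation}\label{eq:big}
\Lambda=(T^{1/12}/3)^k .
\end{equation}
Choose the grid by applying Lemma~\ref{lem:grid} to the switches and directions, with $\zeta=T^{-2}$. Then choose $H$ so that the marking is balanced with probability at least $1-1/T$.

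Within a block, the sum $\sum_to_t\delta_t\xi_{v_t,i_t}$ has increments in $[-o_t\delta_t,o_t\delta_t]$. By the Hoeffding--Azuma inequality, it deviates from its compensator by more than $\kappa\sigma^2/2$ in a given direction with probability at most
\begin{equation}\label{eq:azuma}
\exp(-\kappa^2\sigma^2/16)=(\ln T)^{-2}=o(1/k).
\end{equation}

\emph{Step 3: type $0$ has small value.} Fix a balanced marking drawn with $b=0$. At a cost of $O(T\zeta)$, we may assume that switches and directions are functions of the cells, and then use the densities $\bar f_\theta$. Whatever the adversary does, $w_t$ is uniform given $Z_1,\ldots,Z_{t-1}$ and the cube of $Z_t$. These data determine $i_{t-1}$ and $o_t$.

Suppose that all earlier blocks ended with $\Phi_j=0$, so that the current block has type $0$. Its increment at time $t$ is $o_t\delta_t\xi_{v_t,1}$, which does not depend on $i_t$. Given the data just listed, the sign has conditional mean at most $2\zeta$ in absolute value. The compensator of the block sum is therefore at most $1$. For large $T$ we have $\kappa\sigma^2/2+1\le y_j-2\pi\sigma$. By \eqref{eq:azuma}, the block is completed with $\Phi_j\neq0$ with probability $o(1/k)$. A union bound gives $\oE(F_x)=o(1)$, uniformly over balanced markings.

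\emph{Step 4: type $1$ has large value.} Given a marking drawn with $b=1$, consider the following rule. During the first $k$ blocks, choose $\theta(s_*+\xi_{v_t,1}\delta_t)$ when $o_t=1$. At all other times choose $\theta(s_*)$. Let $\bQ$ be the resulting law. The rule selects from $\tau_t$ for all $t<M(s_*)$. Changing it to any admissible rule from time $M(s_*)$ on shows that
\[
\oE(F_x)\ge\bQ(\mathcal G\cap\{F_x=1\}).
\]

Now average over the marking, revealing marks as the path meets them. Each sign $\xi_{v_t,1}$ is a fresh fair coin. Given $Z_1,\ldots,Z_t$, the next observation thus has density $f_{s_*}$ or $\frac12(f_{s_*+\delta_t}+f_{s_*-\delta_t})$. By \eqref{eq:chi}, the $\chi^2$-divergence of the averaged path law from $\bP_{s_*}$ is at most $\exp(C_1\sum_t\delta_t^4)-1=o(1)$. So $\mathcal G$ still has probability at least $1-\alpha-o(1)$.

In a block of type $1$, before the current vector is revealed, an increment with $o_t=1$ has conditional mean
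\[
\delta_t\big(q(s_*+\delta_t)-q(s_*-\delta_t)\big)\ge2\kappa\delta_t^2 .
\]
By \eqref{eq:azuma}, the block is completed with a sum below $3\kappa\sigma^2/2$ with probability $o(1/k)$. For large $T$, any sum of at least this size gives $\Phi_j=1$. Hence $\bE_{\mu_1}\oE(F_x)\ge1-\alpha-o(1)$.

To conclude, let $3g=1-\alpha-2\eps$. Steps 3 and 4 give
\[
\mu_0\big(\oE(F_x)\ge g\big)=o(1),\qquad\mu_1\big(\oE(F_x)>2\eps+g\big)\ge2g-o(1).
\]
Apply Lemma~\ref{lem:reduce} with $v=\eps+g$, and use \eqref{eq:big}.
\end{proof}

\section{Multilevel algorithm and optimal rates}\label{sec:upper}

Let $\Delta_t\in(0,\diam\Theta]$ be an upper bound for $\diam\tau_t(h)$ over all $h$. We first represent each region as a perturbation of a reference density.

\begin{lemma}\label{lem:hilbert}
There is a constant $C_2$, depending only on the family, with the following property. Put $\rho_t=C_2\Delta_t$. For each $t$ there are a density $q_t$ and a map $\psi_t$ from $\bR^m$ into a separable Hilbert space, both depending measurably on the history $h$, such that
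\[
\int\psi_tq_t=0,\qquad\int\|\psi_t\|^2q_t\le\rho_t^2,\qquad f_\theta=q_t\,(1+\langle e_\theta,\psi_t\rangle)\quad\text{for }\theta\in\tau_t(h),
\]
with vectors $e_\theta$ of norm at most one.
\end{lemma}

\begin{proof}
If $\Delta_t\le\varrho$, take a Borel selection $c\in\tau_t(h)$ and put $q_t=f_c$. Let $\psi_t(z)$ be the function $v\mapsto f_{c+\Delta_tv}(z)/q_t(z)-1$, viewed in the Sobolev space $H^{k_0}$ of the unit ball. By (A1), its mean square norm is $O(\Delta_t^2)$. Since $k_0>d/2$, evaluations at points of the closed ball are uniformly bounded functionals. They provide the vectors $e_\theta$ after rescaling by a constant. All evaluations of $\int\psi_tq_t$ vanish, so this integral is zero.

If $\Delta_t>\varrho$, cover $\Theta$ by finitely many balls of radius $\varrho$ with centres $c_j\in\Theta$. Let $q_t$ be the average of the $f_{c_j}$, and use the direct sum of the functions $v\mapsto f_{c_j+\varrho v}(z)/q_t(z)-1$. The mean square norm is bounded by a constant, which is again $O(\Delta_t^2)$.
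\end{proof}

For an interval $I$ of times, write $\rho(I)=(\sum_{t\in I}\rho_t^2)^{1/2}$.

\begin{proposition}\label{prop:upper}
For each $\omega\in(0,\frac12]$ there is $B$, depending only on $\omega$ and the family, for which the following holds. Let $p\ge2+2\omega$ and $\eps\in(0,1)$, and let $T'\le T$ satisfy $\rho([T',T))\le\eps/2$. Suppose that $[0,T')$ is partitioned into $J$ intervals, each of which is a singleton or satisfies
\begin{equation}\label{eq:adm}
|I|\,\big(B\rho(I)\big)^p\le1 .
\end{equation}
Then $N(T,\eps)\le(B^{J+1}/\eps)^p$.
\end{proposition}

\begin{proof}
Put $A=2/(1-2^{-\omega})$ and $B=64A(1+C_2\diam\Theta)$. Let $\rE_t$ denote expectation under the reference densities, given the history at time $t$. Then \eqref{eq:V} reads
\[
V_t=\rE_tV_{t+1}+g_t,\qquad g_t=\min_{\theta\in\tau_t}\langle e_\theta,G_t\rangle,\qquad G_t=\rE_t[V_{t+1}\psi_t].
\]
The map $G_t\mapsto g_t$ is $1$-Lipschitz and vanishes at zero.

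\emph{Step 1: an energy estimate.} Fix $I=[t_0,t_1)$ and write $n=|I|$ and $\rho=\rho(I)$. For a bounded adapted process $u$, real or Hilbert valued, define
\[
\|u\|_I^2=\sup_{t\in I}\ \sup_h\ \rE_t\sum_{s=t}^{t_1-1}\|u_s\|^2/\rho_s^2 .
\]
Let $u$ be real, let $y$ be a bounded function of the history at $t_1$, and put $U_t=\rE_t[y+\sum_{s=t}^{t_1-1}u_s]$. Then
\begin{equation}\label{eq:energy}
\big\|(\rE_t[U_{t+1}\psi_t])_{t\in I}\big\|_I\le\sup|y|+\rho\|u\|_I .
\end{equation}
Indeed, $\psi_t$ is centred, so $\|\rE_t[U_{t+1}\psi_t]\|^2\le\rho_t^2\operatorname{Var}_t(U_{t+1})$. By orthogonality of martingale increments, the expected sum of these variances from time $t$ on is the conditional variance of $y+\sum_{s\ge t}u_s$. Minkowski's and the Cauchy--Schwarz inequality now give \eqref{eq:energy}. Taking $y=V_{t_1}-\frac12$ and $u=g$, we find $\|g\|_I\le\frac12+\rho\|g\|_I$. Thus
\begin{equation}\label{eq:g}
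\|g\|_I\le1\qquad\text{if }\rho\le\tfrac12 .
\end{equation}
Applied to $[T',T)$, this shows that $|V_{T'}-\rE_{T'}F|\le\eps/2$. We replace $V_{T'}$ by $\rE_{T'}F$ from now on, which changes $V_0$ by at most $\eps/2$.

Say that time $t$ has \emph{price} $P$ if, for every history and every $\eta\in(0,1]$, there is a $[0,1]$-valued estimator $\widehat V_t(\eta)$ of $V_t$ with root mean square error at most $\eta$ that uses at most $P\eta^{-p}$ evaluations. Plain Monte Carlo gives price $2$ at $T'$. We show that crossing one interval backwards multiplies the price by at most $B^p$. Taking $\eta=\eps/4$ at time zero and using Chebyshev's inequality then proves the proposition.

\emph{Step 2: the estimators.} Let $I$ satisfy \eqref{eq:adm}, and let $t_1$ have price $P$. Choose the integer $\nu\ge1$ with $8\rho\le2^{-\nu}<16\rho$. We construct estimators $\widehat g^{\,k}_t$ whose root mean square errors $e_t^k$, regarded as functions of the history, satisfy
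\begin{equation}\label{eq:ind}
\|e^k\|_I\le2^{-k}.
\end{equation}
For $k\le0$ take $\widehat g^{\,k}=0$. This satisfies \eqref{eq:ind} by \eqref{eq:g}.

Given a history $h$ at time $t\in[t_0,t_1]$, continue it to $t_1$ under the reference law. Independently, draw $s\in I$ with probability $\rho_s^2/\rho^2$. Along this continuation compute
\[
Y^l=\widehat V_{t_1}(2^{-l}/8)+1_{\{s\ge t\}}\frac{\rho^2}{\rho_s^2}\,\widehat g^{\,l-\nu}_s,\qquad l\ge0 .
\]
The same expression with the exact $V_{t_1}$ and $g_s$ has mean $V_t(h)$. If \eqref{eq:ind} holds at level $l-\nu$, the $L^2$ distance between the two expressions is at most
\begin{equation}\label{eq:Y}
2^{-l}/8+\rho\,2^{\nu-l}\le2^{-l}/4 .
\end{equation}
Put $D^0(h)=Y^0\in[0,1]$ and $D^l(h)=Y^l-Y^{l-1}$, using the same continuation and the same $s$ in both terms. Then $\|D^l(h)\|_2\le2^{-l}$ for every $h$.

Let $k\ge1$, and assume \eqref{eq:ind} at all lower levels. For $t\in I$, draw $Z$ from the density proportional to $\|\psi_t\|q_t$, and put
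\[
\widetilde\psi=\frac{\psi_t(Z)}{\|\psi_t(Z)\|}\int\|\psi_t\|q_t ,
\]
with $\widetilde\psi=0$ if the integral vanishes. Thus $\|\widetilde\psi\|\le\rho_t$. Let $M_j=\lceil An2^{(2+\omega)j}\rceil$ and define, with all copies independent,
\begin{equation}\label{eq:G}
\widehat G_t^k(h)=\sum_{l=0}^k\Big(\text{mean of }M_{k-l}\text{ copies of }D^l(h,Z)\,\widetilde\psi\Big),\qquad
\widehat g_t^{\,k}=\min_{\theta\in\tau_t}\langle e_\theta,\widehat G_t^k\rangle .
\end{equation}
The expectations telescope. The bias of $\widehat G^k$ is therefore the process on the left of \eqref{eq:energy}, with $y$ the bias of $\widehat V_{t_1}(2^{-k}/8)$ and $u$ the bias of $\widehat g^{\,k-\nu}$. Its norm is at most $2^{-k}/4$. The variance at each history is at most
\[
\rho_t^2\sum_{l=0}^k\frac{4^{-l}}{M_{k-l}}\le\frac{\rho_t^2\,4^{-k}}{2n}.
\]
Hence $\|e^k\|_I^2\le4^{-k}(\frac1{16}+\frac12)$, which proves \eqref{eq:ind}.

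\emph{Step 3: the cost.} We claim that $Y^l$ uses at most $2P8^p2^{pl}$ evaluations. If this holds up to level $k$, then \eqref{eq:G} uses at most
\begin{equation}\label{eq:cost}
\sum_{l=0}^kM_{k-l}\cdot4P8^p2^{pl}\le4A^2n\,P8^p2^{pk}
\end{equation}
evaluations. By \eqref{eq:adm}, $4A^2n2^{-p\nu}\le n(32A\rho)^p\le1$. So each of the two terms in $Y^l$ costs at most $P8^p2^{pl}$, and the claim follows by induction.

To estimate $V_{t_0}(h)$, sum over $0\le l\le k$ the means of $\lceil A2^{(2+\omega)(k-l)}\rceil$ independent copies of $D^l(h)$, and truncate to $[0,1]$. By \eqref{eq:Y} and the same variance calculation, the error is at most $2^{-k}$. The cost is bounded by \eqref{eq:cost} with $n=1$. Choosing $2^{-k}\le\eta<2^{1-k}$ gives price $(32A)^pP$.

Finally, let $I=\{t\}$ be an arbitrary singleton. At time $t+1$ use $Y^l=\widehat V_{t+1}(2^{-l}/8)$. Estimate $G_t$ by \eqref{eq:G} with $n=1$. Estimate $\rE_tV_{t+1}$ by the same sum, with $Z$ drawn from $q_t$ and $\widetilde\psi$ replaced by $1$. The resulting estimate of $V_t$ has error at most $(1+\rho_t)2^{-k}$ and cost at most $8A^2P8^p2^{pk}$. This gives price $B^pP$.
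\end{proof}

For $T\ge21$, take $\omega=\frac12$, $p=\ln T$ and $T'=T$. Then \eqref{eq:adm} holds whenever $\rho(I)\le1/(eB)$. In a greedy partition into such intervals and singletons, the union of any two consecutive intervals violates this bound. Hence $J\le1+2(eB)^2\sum_t\rho_t^2$, and
\begin{equation}\label{eq:general}
\ln N(T,\eps)\le C\ln T\,\Big(1+\sum_{t<T}\Delta_t^2+\ln\frac1\eps\Big).
\end{equation}
We can now prove the second main result.

\begin{theorem}\label{th:rates}
Assume (A1)--(A2). Suppose that, for some $a\ge0$ and $c_-,c_+>0$,
\[
c_-(t+1)^{-a}\le\diam\tau_t(h)\le c_+(t+1)^{-a}\qquad\text{for all }t\text{ and }h .
\]
\begin{enumerate}
\item[(i)] If $a>\frac12$, then $\sup_TN(T,\eps)=\eps^{-\max\{2,\,2/(2a-1)\}+o(1)}$ as $\eps\to0$.
\item[(ii)] If $a=\frac12$, then for each $b>0$ and $\eps\in(0,\frac12)$ there are $c,C>0$ such that, for large $T$,
\[
c\ln^2T\le\ln N(T,T^{-b})\le C\ln^2T,\qquad\frac{c\ln^2T}{\ln\ln T}\le\ln N(T,\eps)\le C\ln^2T .
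\]
\item[(iii)] If $a<\frac12$, then $\ln N(T,\eps)=T^{1-2a+o(1)}$ as $T\to\infty$, for each $\eps\in(0,\frac12)$.
\end{enumerate}
In particular, $N(T,\eps)$ is bounded by a polynomial in $T$ and $1/\eps$ if and only if $a>\frac12$.
\end{theorem}

\begin{proof}
By (A2), there is $c_1>0$ such that Proposition~\ref{prop:lower} applies with any weights $0<\delta_t\le c_1t^{-a}$.

(i) Fix $p>\max\{2,2/(2a-1)\}$ and $1<\nu<p(a-\frac12)$. Since $\rho([t,\infty))=O(t^{1/2-a})$, the intervals $[t,\lceil t^\nu\rceil)$ and their subintervals satisfy \eqref{eq:adm} once $t$ exceeds a constant. Use singletons before that time. We may take $T'=O(\eps^{-2/(2a-1)})$, so $J=O(\ln\ln(1/\eps))$. Proposition~\ref{prop:upper} gives $N(T,\eps)\le\eps^{-p-o(1)}$, uniformly in $T$.

For the lower bound, take one block $[u,2u)$ with $\delta_t=c_1(2u)^{-a}$. Then $n_1=D_1=u$, and $\sigma_1$ is of order $u^{1/2-a}$. For fixed $K$, the gap condition holds when $u$ is a small multiple of $\eps^{-2/(2a-1)}$. Proposition~\ref{prop:lower} yields $N(2u,\eps)\ge cu^{(K-1)/(K+4)}$, and $K$ is arbitrary.

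The bound $c\eps^{-2}$ is the usual one for estimating a mean. Take $T=1$, a fine grid and $F=x_{w_1}$, where $x_1,\ldots,x_H$ are i.i.d.\ Bernoulli variables with mean $\frac12+2\eps$ or $\frac12-2\eps$. For large $H$, the value is close to that mean with high probability. Each evaluation contributes $O(\eps^2)$ to the relative entropy between the two transcript laws, so Pinsker's inequality gives the bound.

(ii) The upper bounds follow from \eqref{eq:general}. For the lower bounds take $K=2$. At accuracy $T^{-b}$, use $k$ adjacent blocks of the form $[u,2u)$, starting at $u=\lceil\sqrt T\rceil$, with $\delta_t=c_1(2u)^{-1/2}$ on each. Every block contributes a fixed positive factor to the gap, and a factor of at least $T^{1/12}/3$ to \eqref{eq:Lambda}. We may therefore take $k$ to be a small multiple of $\ln T$.

At fixed accuracy, use $\delta_t=c_1t^{-1/2}$ on $[T^{3/4},T)$, and form blocks with $64\ln\ln T\le\sigma_j^2\le128\ln\ln T$. Their number $k$ is of order $\ln T/\ln\ln T$. The gap is at least $1-2k(\ln T)^{-2}$, which tends to one. For large $T$ we have $n_j\ge T^{3/4}$ and $D_j\le T$, so every block again contributes at least $T^{1/12}/3$.

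(iii) By \eqref{eq:general}, $\ln N=O(T^{1-2a}\ln T)$. For the lower bound take $K=2$, $\delta_t=c_1T^{-a}$ and blocks of length $n=\lceil64c_1^{-2}T^{2a}\ln T\rceil$. Their number $k$ is of order $T^{1-2a}/\ln T$. The gap is at least $1-2kT^{-2}$, and $\Lambda=(n^{1/6}/3)^k\ge2^k$ for large $T$.
\end{proof}

\begin{remark}
The superpolynomial bounds concern problems in which late rewards matter. The terminal reward in Lemma~\ref{lem:reduce} has size $\beta^{-T}$, which stays bounded when $1-\beta=O(1/T)$.

Suppose instead that $\beta<1$ is fixed, all rewards lie in $[0,1-\beta]$, and $a=\frac12$. The payoff can then be truncated at a horizon of order $\ln(1/\eps)$. For fixed $p>2$ and large $t$, intervals that start at $t$ and have length at most $\sqrt t$ satisfy \eqref{eq:adm}. Thus $J=O(\sqrt{\ln(1/\eps)})$, and Proposition~\ref{prop:upper} gives cost at most $\eps^{-2-o(1)}$, uniformly in $T$.
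\end{remark}

\section{Example: Gaussian noise with unknown covariance}\label{sec:ex}

Let $Z_t\sim\mathcal N(0,\Sigma)$, as in \cite[Section 4]{BCC21}. We take for $\Theta$ a compact convex set of positive definite matrices with more than one element. Singular matrices are excluded because their laws have no density.

Parameter derivatives of $f_\Sigma$ are polynomials in $z$ times $f_\Sigma$, and $f_\Sigma^2/f_c$ has uniform Gaussian decay when $\Sigma$ is close to $c\in\Theta$. This gives (A1). The derivative in a symmetric direction $U\ne0$ is
\[
\tfrac12\big(z^\top\Sigma^{-1}U\Sigma^{-1}z-\operatorname{tr}(\Sigma^{-1}U)\big)f_\Sigma(z),
\]
which is not identically zero. Identifiability and compactness then give (A2).

Let $C_t$ be any $\Theta$-valued estimator. The regions of \cite{BCC21} have the form
\[
\tau(t,c)=\big\{\Sigma\in\Theta:(t+1)(\Sigma-c)^\top M(c)^{-1}(\Sigma-c)\le\kappa\big\},
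\]
where matrices are written as vectors of their distinct entries and $M(c)$ is the asymptotic covariance matrix of the sample covariance. The eigenvalues of $M(c)$ are bounded away from zero and infinity on $\Theta$. By convexity, $\Theta$ contains a segment of length $\frac12\diam\Theta$ starting at $c$. So the diameters are of order $(t+1)^{-1/2}$, and Theorem~\ref{th:rates}(ii) applies. The strong robust choice $\tau_t=\Theta$ is the case $a=0$. The adaptive choice $\tau_t=\{C_t\}$ gives an ordinary expectation.

To obtain a confidence sequence, intersect $\Theta$ with the ball of radius $C\sqrt{\ln\ln(t+3)/(t+1)}$ around the projection of the sample covariance onto $\Theta$, and put $\tau_0=\Theta$. The law of the iterated logarithm for standard Gaussian samples shows that \eqref{eq:cover} holds for any $\alpha\in(0,1)$, provided $C$ is large. Theorem~\ref{th:valid} and \eqref{eq:general} then apply. Table~\ref{tab} collects the results.

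\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|cc}
\hline
Method & Accuracy & Lower bound & Upper bound\\
\hline
Adaptive & fixed & & $C$\\
Adaptive robust, ellipsoids & $1/T$ & $c\ln^2T$ & $C\ln^2T$\\
Adaptive robust, ellipsoids & fixed & $c\ln^2T/\ln\ln T$ & $C\ln^2T$\\
Adaptive robust, confidence sequence & fixed & $c\ln^2T$ & $C\ln^2T\,\ln\ln T$\\
Strong robust & fixed & $cT/\ln T$ & $CT\ln T$\\
\hline
\end{tabular}
\caption{Bounds on $\ln N(T,\eps)$ for large $T$. Fixed accuracy means $\eps<1/2$, and $\eps<(1-\alpha)/2$ for the confidence sequence. The bounds are worst-case over rewards and do not refer to the particular tamed quadratic reward of \cite{BCC21}.}\label{tab}
\end{table}

\end{document}
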